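# Worst-Case Regularization Rates for a Class of Time-Invariant Indefinite Backward Stochastic Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indefinite backward stochastic linear-quadratic problem whose cost is not uniformly convex is usually treated by adding $\varepsilon$ times the control energy. We determine how slowly the regularized values can converge for a class of such problems. The coefficients are constant and in normalized form, the Brownian motion is one-dimensional, the terminal state is zero, and the value is finite for every linear initial cost. We also assume a positive definite control weight, a Kalman rank condition, and a kernel condition which is automatic when the cost has no cross term in $(Y,Z)$. In state dimension $n$, the error is $O(\varepsilon^{1/2})$ for $n=1$ and $O(\varepsilon^\alpha)$, with some $\alpha>0$, for $n=2$. For $n\ge3$ it is $O(1/\log_{n-1}(1/\varepsilon))$, where $\log_k$ is the $k$-fold logarithm. Explicit examples show that the exponent $1/2$ is optimal, that $\alpha$ can be arbitrarily small, and that the last bound is attained along a sequence up to a power $1+o(1)$. In the last examples, nearly optimal controls can require an energy that is a tower of $n-1$ exponentials.

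**Key words:** Backward stochastic differential equation, indefinite linear-quadratic control, Riccati equation, regularization, lower bound.

**AMS subject classifications.** 93E20, 49N10, 34C37.

## 1. Introduction

Backward stochastic differential equations (BSDEs) go back to Bismut [1] and Pardoux–Peng [5]. They describe systems that must meet a prescribed terminal condition. Their linear-quadratic (LQ) control arises in finance and in leader-follower games, and games lead naturally to indefinite weights.

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$. Let $\mathcal U$ be the space of $\mathbb F$-progressively measurable $\mathbb R^m$-valued processes of finite *energy* $\|u\|^2=\mathbb E\int_0^T|u|^2dt$. We study the $\mathbb R^n$-valued BSDE
$$dY=(AY+Bu+CZ+f)\,dt+Z\,dW,\qquad Y(T)=\xi, \tag{1.1}$$
with the cost
$$\begin{aligned}J(u)=2\langle g,Y(0)\rangle+\mathbb E\int_0^T\big[&2\langle S_1Y,Z\rangle+2\langle S_2Y,u\rangle+\langle R_{11}Z,Z\rangle+\langle R_{22}u,u\rangle\\&+2\langle q,Y\rangle+2\langle\rho_1,Z\rangle+2\langle\rho_2,u\rangle\big]dt.\end{aligned}\tag{1.2}$$

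**Problem (BSLQ).** Minimize $J$ over $\mathcal U$.

Its value is $V=\inf J$. We speak of the *basic case* when $\xi,f,q,\rho_1,\rho_2$ vanish, so that $g$ is the only nonhomogeneous term. If also $g=0$, the cost is denoted by $J^0$.

Lim–Zhou [2] solved the backward LQ problem with semidefinite weights. Sun–Wu–Xiong [9] allowed indefinite weights, and Sun–Wen–Xiong [8] added the nonhomogeneous terms. The last two papers reduce a general cost to the normalized form (1.2). They construct the optimal control under *uniform convexity*, which means that $J^0(u)\ge c\|u\|^2$ for some $c>0$.

If only $J^0\ge0$ is known, their construction still applies to
$$V_\varepsilon=\inf_{u\in\mathcal U}\big(J(u)+\varepsilon\|u\|^2\big),\qquad\varepsilon>0,$$
and $V_\varepsilon\downarrow V$ as $\varepsilon\downarrow0$. This regularization was developed for forward problems by Sun–Li–Yong [6] and Sun–Wang–Yong [7], and for backward problems in [9, Section 3]. Zhang–Yang–Meng [11] recently identified its limit for degenerate forward problems with random coefficients. These convergence results are qualitative. Nutz–Voss [4] obtain sharp square-root rates for a different class, namely tracking and execution problems.

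This paper asks how far the results of [8] extend, quantitatively, beyond uniform convexity. We measure this by the error $V_\varepsilon-V$ and by
$$\mathcal E(\delta)=\inf\{\|u\|^2: J(u)\le V+\delta\}.$$
A lower bound for $\mathcal E(\delta)$ applies to every method of constructing nearly optimal controls.

We take the matrices in (1.1)–(1.2) to be constant. The normalization is then a restriction, because the reduction in [8] can produce time-dependent weights. In the basic case, under assumptions (H1)–(H4) below, we prove the following.

| Dimension | Bound for $V_\varepsilon-V$ (Theorem 3.3) | Examples (Section 4) |
|---|---|---|
| $n=1$ | $O(\varepsilon^{1/2})$ | exact order $\varepsilon^{1/2}$ |
| $n=2$ | $O(\varepsilon^\alpha)$ for some $\alpha>0$ | exact order $\varepsilon^\alpha$, for any $\alpha\in(0,1)$ |
| $n\ge3$ | $O\big(1/\log_{n-1}(1/\varepsilon)\big)$ | $(\log_{n-1}(1/\varepsilon))^{-1+o(1)}$ along a sequence |

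Thus power rates fail from dimension three on, and each further dimension costs exactly one more logarithm. The examples have the running cost $|u|^2-|Z|^2$. For a single problem, the error can be almost linear along one sequence and an iterated logarithm along another.

The upper bound comes from an inequality between consecutive eigenvalues of the matrix that degenerates in the Riccati equation. In the examples, the Riccati equation becomes a cyclic Lotka–Volterra system in logarithmic time. Its oscillation resembles the heteroclinic cycle of May–Leonard [3], and our Lyapunov function for $n=3$ is adapted from their argument.

Section 2 lists the assumptions and the known results that we use. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 states what remains open.

## 2. Preliminaries

For a symmetric matrix $M$ we write $M[y]=\langle My,y\rangle$. Inequalities between symmetric matrices are inequalities of quadratic forms. The $k$-fold iterates of $\log$ and $\exp$ are $\log_k$ and $\exp_k$. We write $a\lesssim b$ if $a\le Kb$ with a constant $K$ depending only on the data of the problem, and $a\asymp b$ if $a\lesssim b\lesssim a$.

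Our first three assumptions are as follows.

**(H1)** The matrices $A,B,C,S_1,S_2,R_{11},R_{22}$ are constant, $R_{11}$ is symmetric, and $R_{22}>0$. Moreover, $\xi,g\in\mathbb R^n$, and $f,q,\rho_1,\rho_2$ are bounded measurable deterministic functions.

**(H2)** $\operatorname{rank}(B,CB,\dots,C^{n-1}B)=n$.

**(H3)** In the basic case, $V>-\infty$ for every $g\in\mathbb R^n$.

Taking $g=0$ in (H3) gives $J^0\ge0$. As in [8], put
$$\mathcal B(\Sigma)=B+\Sigma S_2^\top,\qquad\mathcal C(\Sigma)=C+\Sigma S_1^\top,\qquad\mathcal R(\Sigma)=I+\Sigma R_{11}.$$
With $R_\varepsilon=R_{22}+\varepsilon I$, consider the Riccati equation
$$\dot\Sigma=A\Sigma+\Sigma A^\top-\mathcal B(\Sigma)R_\varepsilon^{-1}\mathcal B(\Sigma)^\top-\mathcal C(\Sigma)\mathcal R(\Sigma)^{-1}\Sigma\,\mathcal C(\Sigma)^\top,\qquad\Sigma(T)=0.\tag{2.1}$$

The next statement is [8, Proposition 4.1 and Theorems 4.2–4.3], applied to the uniformly convex cost $J+\varepsilon\|\cdot\|^2$. Its Riccati part originates in [9].

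**Proposition 2.1.** *Let (H1) hold, let $J^0\ge0$, and let $\varepsilon>0$. Then (2.1) has a unique positive semidefinite solution $\Sigma_\varepsilon$ on $[0,T]$ with $\mathcal R(\Sigma_\varepsilon)^{-1}$ essentially bounded. Put $\kappa_\varepsilon=\mathcal R(\Sigma_\varepsilon)^{-1}\Sigma_\varepsilon$, and let $\varphi$ solve*
$$\dot\varphi=A\varphi+f+\Sigma_\varepsilon q-\mathcal B(\Sigma_\varepsilon)R_\varepsilon^{-1}(S_2\varphi+\rho_2)-\mathcal C(\Sigma_\varepsilon)\kappa_\varepsilon(S_1\varphi+\rho_1),\quad\varphi(T)=\xi.\tag{2.2}$$
*Then $V_\varepsilon$ is attained, and*
$$V_\varepsilon=2\langle\varphi(0),g\rangle-\Sigma_\varepsilon(0)[g]+\int_0^T\Big(2\langle q,\varphi\rangle-\kappa_\varepsilon[S_1\varphi+\rho_1]-R_\varepsilon^{-1}[S_2\varphi+\rho_2]\Big)dt.\tag{2.3}$$
*In the basic case, $V_\varepsilon=-\Sigma_\varepsilon(0)[g]$. The same statements hold for bounded deterministic time-dependent matrices.*

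Under (H1), continuity makes $\mathcal R(\Sigma_\varepsilon)$ invertible at every time, so $\Sigma_\varepsilon(t)$ is smooth in $(t,\varepsilon)$. The matrix $I+\Sigma_\varepsilon^{1/2}R_{11}\Sigma_\varepsilon^{1/2}$ has the same determinant as $\mathcal R(\Sigma_\varepsilon)$ and equals $I$ at time $T$. It is therefore positive definite, and
$$\Sigma_\varepsilon^{-1}+R_{11}>0\quad\text{wherever }\Sigma_\varepsilon>0.\tag{2.4}$$

We use the standard positivity property of Lyapunov equations; see [6, Section 2].

**Lemma 2.2.** *Let $\mathcal A,\mathcal D$ be continuous matrix functions on $[a,b]$. Let $H$ be symmetric and $C^1$, with*
$$\dot H\le\mathcal AH+H\mathcal A^\top-\mathcal DH\mathcal D^\top,\qquad H(b)\ge0.$$
*Then $H\ge0$ on $[a,b]$.*

The error and the energy are related as follows.

**Lemma 2.3.** *Let (H1) hold, let $J^0\ge0$, and let $V>-\infty$. Then $\mathcal E(\delta)\ge(V_\varepsilon-V-\delta)/\varepsilon$ for all $\varepsilon,\delta>0$. If $V_\varepsilon-V\le\delta$, then $\mathcal E(\delta)\le\delta/\varepsilon$.*

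*Proof.* The first claim follows from $V_\varepsilon\le J(u)+\varepsilon\|u\|^2$. For the second, the control $u_\varepsilon$ attaining $V_\varepsilon$ satisfies $(J(u_\varepsilon)-V)+\varepsilon\|u_\varepsilon\|^2\le\delta$, and both summands are nonnegative. ∎

## 3. An upper bound for the regularization error

### 3.1. The Riccati equation without uniform convexity

We first show that regularizing costs no more than shortening the horizon by a multiple of $\varepsilon$.

**Proposition 3.1.** *Let (H1)–(H3) hold. Then (2.1) with $\varepsilon=0$ has a solution $\Sigma$ on $(0,T]$, with a finite limit $\Sigma(0)>0$. There are $t_0\in(0,T)$ and $c,K>0$ such that $P=\Sigma^{-1}$ satisfies*
$$P+R_{11}>0,\qquad\dot P\ge cI\qquad\text{on }(0,t_0],\tag{3.1}$$
*and, for all small $\varepsilon>0$,*
$$\Sigma(t+K\varepsilon)\le\Sigma_\varepsilon(t)\le\Sigma(t),\qquad0\le t\le t_0/2.\tag{3.2}$$

*Proof.* Choose $t_0<T$ and $\varepsilon_0>0$ such that the local solution $\Sigma_\varepsilon$ exists on $[t_0,T]$ for all $0\le\varepsilon\le\varepsilon_0$.

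*Step 1: monotonicity.* The derivative of $\Sigma\mapsto\mathcal R(\Sigma)^{-1}\Sigma$ in the direction $H$ is $\mathcal R(\Sigma)^{-1}H\mathcal R(\Sigma)^{-\top}$. So the linearization of (2.1) has the form
$$\dot H=\mathcal AH+H\mathcal A^\top-\mathcal DH\mathcal D^\top,\qquad\mathcal D=\mathcal C(\Sigma_\varepsilon)\mathcal R(\Sigma_\varepsilon)^{-1}.$$
The function $-\partial_\varepsilon\Sigma_\varepsilon$ satisfies the corresponding inequality in Lemma 2.2 and vanishes at $T$. Hence $\Sigma_\varepsilon$ is nonincreasing in $\varepsilon$.

The function $-\dot\Sigma_\varepsilon$ solves the linearized equation with terminal value $BR_\varepsilon^{-1}B^\top$, so it is positive semidefinite. Write $-\dot\Sigma_\varepsilon=\Phi\Lambda\Phi^\top$, where $\dot\Phi=\mathcal A\Phi$ and $\Phi(T)=I$. Then
$$\Lambda(t)=BR_\varepsilon^{-1}B^\top+\int_t^T\tilde C\Lambda\tilde C^\top ds,\qquad\tilde C=\Phi^{-1}\mathcal D\Phi,\qquad\tilde C(T)=C.$$
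The ranges of $\Lambda(t)$ shrink as $t\uparrow T$, so they equal a fixed subspace for all $t<T$ close to $T$. This subspace contains the range of $B$. It is invariant under $\tilde C(s)$ for $s$ close to $T$, and hence under $C$. By (H2) it is $\mathbb R^n$. Thus $\dot\Sigma_\varepsilon<0$ and $\Sigma_\varepsilon>0$ for $t<T$.

*Step 2: uniform estimates.* The inverse $P_\varepsilon=\Sigma_\varepsilon^{-1}$ solves $\dot P_\varepsilon=\Psi_\varepsilon(P_\varepsilon)$, where
$$\begin{aligned}\Psi_\varepsilon(P)={}&(PC+S_1^\top)(P+R_{11})^{-1}(C^\top P+S_1)\\&+(PB+S_2^\top)R_\varepsilon^{-1}(B^\top P+S_2)-PA-A^\top P.\end{aligned}\tag{3.3}$$
By (2.4), $P_\varepsilon+R_{11}>0$. On the set $\{P:P+R_{11}>0\}$ we have
$$\Psi_\varepsilon(P)[y]=\max_{v,z}\Big\{-2\langle Py,Ay+Bv+Cz\rangle-(P+R_{11})[z]-R_\varepsilon[v]-2\langle S_1y,z\rangle-2\langle S_2y,v\rangle\Big\}.$$
This is a maximum of affine functions of $P$, so $\Psi_\varepsilon$ is convex in the matrix order. Its derivative $\Psi_\varepsilon'(P)H$ has the form of the right-hand side in Lemma 2.2.

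By Step 1 and continuity in $\varepsilon\in[0,\varepsilon_0]$, there is $K_1$ such that, at time $t_0$,
$$\dot P_\varepsilon\ge K_1^{-1}I,\qquad\ddot P_\varepsilon\le K_1\dot P_\varepsilon,\qquad\partial_\varepsilon P_\varepsilon\le K_1\dot P_\varepsilon.$$
Now let $0<\varepsilon\le\varepsilon_0$. The function $H=K_1\dot P_\varepsilon-\ddot P_\varepsilon$ satisfies
$$\dot H=\Psi_\varepsilon'(P_\varepsilon)H-\Psi_\varepsilon''(P_\varepsilon)(\dot P_\varepsilon,\dot P_\varepsilon)\le\Psi_\varepsilon'(P_\varepsilon)H.$$
Lemma 2.2 gives $H\ge0$, which means that $e^{-K_1t}\dot P_\varepsilon$ is nonincreasing. Hence $\dot P_\varepsilon\ge cI$ on $[0,t_0]$, with $c>0$ independent of $\varepsilon$.

Since $0<P_\varepsilon(t)\le P_\varepsilon(t_0)$, the matrices $(\partial_\varepsilon\Psi_\varepsilon)(P_\varepsilon)$ are uniformly bounded on $[0,t_0]$. For large $K_2$, the function $H=(K_1+K_2(t_0-t))\dot P_\varepsilon-\partial_\varepsilon P_\varepsilon$ therefore satisfies
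$$\dot H=\Psi_\varepsilon'(P_\varepsilon)H-K_2\dot P_\varepsilon-(\partial_\varepsilon\Psi_\varepsilon)(P_\varepsilon)\le\Psi_\varepsilon'(P_\varepsilon)H.$$
With $K=K_1+K_2t_0$, Lemma 2.2 yields
$$\partial_\varepsilon P_\varepsilon\le K\dot P_\varepsilon\quad\text{on }[0,t_0].\tag{3.4}$$

*Step 3: the limit.* By (H3) and Proposition 2.1, $\Sigma_\varepsilon(0)$ is bounded, so $P_\varepsilon\gtrsim I$. Also $P_\varepsilon(t)+R_{11}\ge ctI$. On each interval $[s,t_0]$ with $s>0$, the functions $P_\varepsilon$ thus stay in a fixed compact subset of $\{P>0,\ P+R_{11}>0\}$.

By continuous dependence, the solution for $\varepsilon=0$ extends to $(0,T]$, is the locally uniform limit of $\Sigma_\varepsilon$, and satisfies (3.1). It is monotone and bounded, so $\Sigma(0)$ exists.

The second inequality in (3.2) follows from Step 1. By (3.4), the function $\varepsilon'\mapsto P_{\varepsilon'}(t+K(\varepsilon-\varepsilon'))$ is nonincreasing on $(0,\varepsilon]$. Letting $\varepsilon'\downarrow0$ gives $P_\varepsilon(t)\le P(t+K\varepsilon)$, which is the first inequality. ∎

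### 3.2. An eigenvalue estimate

For small $t>0$ put
$$\omega_0(t)=t,\qquad\omega_1(t)=t^{1/2},\qquad\omega_2(t)=t^\alpha,\qquad\omega_r(t)=\frac1{\log_{r-1}(1/t)}\quad(r\ge3).$$
A bound by $\omega_2$ means that the bound holds for some $\alpha\in(0,1/2]$ depending on the data.

**Lemma 3.2.** *Let $\Theta\in\mathbb R^{r\times r}$ be invertible. Let $X$ be a positive definite $r\times r$ matrix function of class $C^1$ on $(0,t_0]$, with $\dot X\ge0$ and $X(0+)=0$. Denote its eigenvalues by $\lambda_1\le\dots\le\lambda_r$. Suppose that $\nu=1/\lambda_1$ is integrable and that*
$$\Theta^\top X^{-1}\Theta\lesssim\dot X+\nu X,\qquad\dot X\lesssim\Theta^\top X^{-1}\Theta+\nu X.\tag{3.5}$$
*Then $N(t):=\int_0^t\nu\,ds\lesssim\omega_r(t)$ for small $t$.*

*Proof.* Shrink $t_0$ so that $X$ is small. Taking traces in (3.5) then gives $\operatorname{tr}\dot X\asymp\nu$. The eigenvalues are locally Lipschitz, with $0\le\dot\lambda_i\lesssim\nu$ almost everywhere, and $\nu$ is nonincreasing. Consequently,
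$$N\asymp\lambda_r,\qquad\lambda_1(t)\lesssim t^{1/2},\qquad t\le\lambda_1(t)N(t)\lesssim\lambda_1(t)\lambda_r(t).\tag{3.6}$$
This settles the case $r=1$. For $r\ge2$, fix $1\le p<r$ and $s\in(0,t_0)$, and put
$$\mu=\lambda_p(s),\qquad\eta=\lambda_{p+1}(s),\qquad\sigma^2=\frac\mu\eta+\frac s{\eta^2}.$$
All constants below are independent of $s$. Let $\mathcal L$ be the span of the first $p$ vectors of an orthonormal eigenbasis of $X(s)$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$.

*Step 1: there is a unit vector $v\in\mathcal L$ with $|\Pi\Theta v|\lesssim\sigma$.*

Choose $s'<s$ with $\lambda_{p+1}(s')=\eta/2$, and define $\mathcal L'$ from $X(s')$ in the same way. Let $G=\int_{s'}^sX^{-1}dt$. Then $\operatorname{tr}G\ge\int_{s'}^s\nu\,dt\gtrsim\eta$. So there is a unit vector $w$ with
$$G\gtrsim\eta\,ww^\top.\tag{3.7}$$

If $y\perp\mathcal L'$ and $t\ge s'$, then $X(t)^{-1}[y]\le2|y|^2/\eta$. Hence $G[y]\le2s|y|^2/\eta$, and (3.7) gives $\operatorname{dist}(w,\mathcal L')^2\lesssim s/\eta^2$.

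For a unit vector $z\in\mathcal L$,
$$\frac\eta2\operatorname{dist}(z,\mathcal L')^2\le X(s')[z]\le X(s)[z]\le\mu.$$
The two subspaces have equal dimension, so every unit vector of $\mathcal L'$ is also within $(2\mu/\eta)^{1/2}$ of $\mathcal L$. Therefore $|w-\Pi w|\lesssim\sigma$.

Integrating the first inequality in (3.5) over $[s',s]$ gives $G[\Theta z]\lesssim\mu$ for every unit vector $z\in\mathcal L$. By (3.7), $\langle w,\Theta z\rangle^2\lesssim\mu/\eta$. Thus $|\langle\Pi w,\Theta z\rangle|\lesssim\sigma$.

If $|\Pi w|\ge1/2$, the adjoint of $\Pi\Theta:\mathcal L\to\mathcal L$ has a singular value $\lesssim\sigma$. A square matrix and its adjoint have the same singular values, which proves the claim. If $|\Pi w|<1/2$, then $\sigma\gtrsim1$ and the claim is trivial.

*Step 2: the form $X[v]$ stays small at later times.*

For $t\ge s$ and $y\perp\mathcal L$ we have $X(t)^{-1}[y]\le|y|^2/\eta$. Splitting $\Theta v$ along $\mathcal L$ and $\mathcal L^\perp$ gives $X(t)^{-1}[\Theta v]\lesssim\sigma^2\nu(t)+1/\eta$. The second inequality in (3.5) and Gronwall's lemma yield
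$$\lambda_1(t)\le X(t)[v]\lesssim\mu+\sigma^2N(t)+t/\eta,\qquad s\le t\le t_0.\tag{3.8}$$

*Step 3: the case $r\ge3$.*

We have $s\lesssim\mu$ by (3.6), and $\eta$ and $N$ are bounded. So (3.8) implies $\nu(t)\gtrsim\eta/(t+\mu/\eta)$ on $[s,t_0]$. Integrating,
$$1\gtrsim N(t_0)\gtrsim\eta\log\frac{t_0+\mu/\eta}{s+\mu/\eta}.$$
Since $s+\mu/\eta\lesssim\mu/\eta$, it follows that $\log(1/\mu)\lesssim1/\eta$. That is,
$$\lambda_{p+1}(s)\lesssim\frac1{\log(1/\lambda_p(s))},\qquad1\le p<r.\tag{3.9}$$
Start from $\lambda_1(s)\lesssim s^{1/2}$ and apply (3.9) for $p=1,\dots,r-1$. This gives $N\asymp\lambda_r\lesssim\omega_r$.

*Step 4: the case $r=2$.*

Here $p=1$, and (3.6) gives $s\lesssim\mu\eta$, so $\sigma^2\lesssim\mu/\eta$. Suppose that $2\eta\le\lambda_2(t_0)$, and choose $s''>s$ with $\lambda_2(s'')=2\eta$. On $[s,s'']$ we have $N\lesssim\eta$, so (3.8) becomes $\lambda_1(t)\lesssim\mu+t/\eta$. Therefore
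$$\eta\gtrsim N(s'')\gtrsim\eta\log\frac{\mu\eta+s''}{\mu\eta+s}.$$
Hence $s''\lesssim\mu\eta$ and $\lambda_1(s'')\lesssim\mu$.

Thus there is a fixed $k\ge1$ such that $\lambda_1$ grows by at most the factor $2^k$ whenever $\lambda_2$ doubles. Iterating until $\lambda_2$ exceeds $\lambda_2(t_0)/2$ gives $\lambda_2^k\lesssim\lambda_1\lesssim t^{1/2}$. The claim follows with $\alpha=1/(2k)$. ∎

### 3.3. The convergence rate

Our last assumption involves the matrix $\Sigma(0)$ of Proposition 3.1.

**(H4)** $\ker\mathcal C(\Sigma(0))\subset\ker C$.

It holds whenever $S_1=0$. It also holds whenever $\mathcal C(\Sigma(0))$ is invertible.

**Theorem 3.3.** *Let (H1)–(H4) hold, and let $r=\dim\ker\mathcal R(\Sigma(0))\le n$. In the basic case,*
$$0\le V_\varepsilon-V\lesssim\omega_r(\varepsilon)\lesssim\omega_n(\varepsilon)\qquad\text{for small }\varepsilon>0.$$
*If $n\ge3$, there is $K>0$ such that $\mathcal E(\delta)\le\exp_{n-1}(K/\delta)$ for small $\delta>0$.*

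*Proof.* Put
$$D=P+R_{11},\qquad\kappa=D^{-1},\qquad\Delta=P-P(0)\ge0,\qquad M=C^\top P+S_1.$$
By (3.3), $\dot D=M^\top\kappa M+O(1)$ on $(0,t_0]$.

Let $M_0=M(0)$. Since $M_0^\top=P(0)\mathcal C(\Sigma(0))$, assumption (H4) says that $C^\top=M_0\Gamma$ for some matrix $\Gamma$. Hence
$$M=M_0(I+\Gamma\Delta).\tag{3.10}$$
Shrink $t_0$ so that $|\Gamma\Delta|\le1/2$, and put $\chi=1+|M_0^\top\kappa M_0|$. Then $\chi\asymp1+\operatorname{tr}\dot D$, so $\chi$ is integrable. We shall prove that
$$\int_0^t\chi\,ds\lesssim\omega_r(t).\tag{3.11}$$

*Step 1: splitting the kernel.* Let $\mathcal N=\ker D(0)=\ker\mathcal R(\Sigma(0))$. By (3.1),
$$D(t)\ge D(0)+ctI.\tag{3.12}$$
In particular, $\kappa[y]\lesssim|y|^2$ for $y\perp\mathcal N$. Define
$$\mathcal N_0=\{z\in\mathcal N:M_0z\perp\mathcal N\},\qquad\mathcal N_1=\mathcal N\cap\mathcal N_0^\perp.$$

For $z\in\mathcal N$ we have $|\Delta z|^2\lesssim\Delta[z]=D[z]$. For $z\in\mathcal N_0$, (3.10) therefore gives $\dot D[z]\lesssim|z|^2+\chi D[z]$. By Gronwall's lemma,
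$$D(t)[z]\lesssim t|z|^2,\qquad z\in\mathcal N_0.\tag{3.13}$$
For such $z$ and any $y$,
$$\langle z,M_0y\rangle^2\le D(t)[z]\;\kappa(t)[M_0y]\lesssim t\chi(t)|z|^2|y|^2.$$
Since $\chi$ is integrable, the left-hand side must vanish. Thus the range of $M_0$ is orthogonal to $\mathcal N_0$.

Let $\Pi_1$ be the orthogonal projection onto $\mathcal N_1$. If $v\in\mathcal N_1$ and $\Pi_1M_0v=0$, then $M_0v\perp\mathcal N$, so $v\in\mathcal N_0$ and $v=0$. Hence $\Theta=\Pi_1M_0|_{\mathcal N_1}$ is invertible.

If $\mathcal N_1=\{0\}$, then $\chi$ is bounded and (3.11) holds. So assume that $\mathcal N_1\ne\{0\}$.

*Step 2: reduction to Lemma 3.2.* Let $X=\Pi_1D|_{\mathcal N_1}$ and $\nu=1/\lambda_1(X)$. Write $z=z_0+z_1+z_2$ with $z_0\in\mathcal N_0$, $z_1\in\mathcal N_1$ and $z_2\perp\mathcal N$. By (3.12) and (3.13), $D[z_0]+D[z_2]\lesssim D[z]$. Hence also $X[z_1]\lesssim D[z]$.

The formula $\kappa[y]=\max_z(2\langle y,z\rangle-D[z])$ now gives $\kappa[y]\asymp X^{-1}[y]$ for $y\in\mathcal N_1$. Consequently,
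$$\kappa[y]+|y|^2\asymp X^{-1}[\Pi_1y]+|y|^2,\qquad y\perp\mathcal N_0.\tag{3.14}$$
Applying this on the range of $M_0$ and using the invertibility of $\Theta$, we obtain $\chi\asymp\nu$.

For $v\in\mathcal N_1$ we have
$$\dot X[v]=\kappa[M_0v+M_0\Gamma\Delta v]+O(|v|^2),\qquad\kappa[M_0\Gamma\Delta v]\lesssim\nu X[v],\qquad|v|^2\le\nu X[v].$$
Together with (3.14), these give both inequalities in (3.5). Since $\dim\mathcal N_1\le r$, Lemma 3.2 proves (3.11).

*Step 3: conclusion.* By (3.11), $|\Sigma(0)-\Sigma(t)|\lesssim|\Delta(t)|\lesssim\omega_r(t)$. By (3.2) and Proposition 2.1, $V=-\Sigma(0)[g]$ and
$$V_\varepsilon-V\le\big(\Sigma(0)-\Sigma(K\varepsilon)\big)[g]\lesssim\omega_r(\varepsilon).$$
The energy bound follows from Lemma 2.3 with $\varepsilon=1/\exp_{n-1}(K/\delta)$ and $K$ large. ∎

Under the second sufficient condition for (H4), the other nonhomogeneous terms can be included.

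**Corollary 3.4.** *Let (H1)–(H3) hold, and let $\mathcal C(\Sigma(0))$ be invertible. Then, for all deterministic data allowed in (H1), the value $V$ is finite and the bounds of Theorem 3.3 hold.*

*Proof.* Now $M_0$ is invertible, so $|\kappa|\lesssim\chi$. By (3.2), $\kappa(t+K\varepsilon)\le\kappa_\varepsilon(t)\le\kappa(t)$ on $(0,t_0/2]$. On $[t_0/2,T]$, where we write $\kappa=\mathcal R(\Sigma)^{-1}\Sigma$, smooth dependence gives $\kappa-\kappa_\varepsilon=O(\varepsilon)$. Hence
$$\int_0^T|\kappa-\kappa_\varepsilon|\,dt\lesssim\varepsilon+\int_0^{K\varepsilon}\operatorname{tr}\kappa\,dt\lesssim\omega_r(\varepsilon).$$

Regard $\kappa_\varepsilon$ as a given coefficient in (2.1) and (2.2). The right-hand sides are then polynomial in $(\Sigma,\varphi)$ and affine in $\kappa_\varepsilon$. The functions $\Sigma_\varepsilon$ are uniformly bounded and $\kappa_\varepsilon$ is bounded in $L^1$.

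Gronwall's lemma shows first that $\varphi$ is uniformly bounded. It then shows that $(\Sigma_\varepsilon,\varphi)$ differs from the solution for $\varepsilon=0$ by $O(\omega_r(\varepsilon))$, uniformly on $[0,T]$. So (2.3) converges at that rate to a finite limit, which is $V$. ∎

## 4. Construction of extremal problems

Indices in this section are taken modulo $n$. Fix $\gamma_1,\dots,\gamma_n>0$ and define the weighted cyclic shift $Ce_{i-1}=\sqrt{\gamma_i}\,e_i$. With $m=n$, consider
$$\begin{gathered}dY=C(u+Z)\,dt+Z\,dW,\qquad Y(T)=0,\\J(u)=2\langle g,Y(0)\rangle+\mathbb E\int_0^T\big(|u|^2-|Z|^2\big)\,dt.\end{gathered}\tag{4.1}$$
For $\varepsilon=0$ and $\mathcal R(\Sigma)=I-\Sigma=\operatorname{diag}(x_1,\dots,x_n)$, equation (2.1) reads
$$\dot x_i=\frac{\gamma_i}{x_{i-1}},\qquad x_i(T)=1.\tag{4.2}$$

We choose $T$ to be the length of the maximal backward interval on which this autonomous system has a positive solution. Since $\dot x_i\ge\gamma_i$, we have $T\le1/\max_i\gamma_i$.

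Some component vanishes at $t=0$. If $x_i(0)=0<x_{i-1}(0)$, then $x_i(t)\lesssim t$. This makes $\dot x_{i+1}$ nonintegrable, which is impossible. Hence $x_i(0)=0$ for every $i$. Each $x_i$ is increasing and strictly concave, so $t/T\le x_i(t)\le1$.

**Proposition 4.1.** *Problem (4.1) satisfies (H1)–(H4), with $S_1=0$. Its value is $V=-|g|^2$, and for small $\varepsilon$,*
$$V_\varepsilon-V\asymp\sum_ig_i^2\,x_i(\varepsilon).\tag{4.3}$$

*Proof.* Put $\theta=\varepsilon/(1+\varepsilon)$. For $I-\Sigma=\operatorname{diag}(y_i)$, equation (2.1) becomes
$$\dot y_i=\gamma_i\Big(\frac1{y_{i-1}}-\theta\Big),\qquad y_i(T)=1.$$
In reversed time this system is cooperative, so its solution lies between a subsolution and a supersolution with the same starting value [10, §10]. Consider
$$\underline y(t)=x\Big(t+\theta\,\frac{T^2-t^2}{2T}\Big),\qquad\overline y(t)=x\big(t+\theta(T-t)\big).$$
Since $\underline y_i\ge t/T$ and $\overline y_i\le1$,
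$$\dot{\underline y}_i=\frac{\gamma_i(1-\theta t/T)}{\underline y_{i-1}}\ge\gamma_i\Big(\frac1{\underline y_{i-1}}-\theta\Big),\qquad\dot{\overline y}_i=\frac{\gamma_i(1-\theta)}{\overline y_{i-1}}\le\gamma_i\Big(\frac1{\overline y_{i-1}}-\theta\Big).$$
Thus $y$ exists and is positive on $[0,T]$, and $x_i(\theta T/2)\le y_i(0)\le x_i(\theta T)$. By concavity, $y_i(0)\asymp x_i(\varepsilon)$.

To prove $J^0\ge0$, lower the terminal values of $y$ slightly. The new solution $\tilde y$ takes values in $(0,1)^n$ on $[0,T]$. The matrix $P=(I-\operatorname{diag}\tilde y)^{-1}>I$ satisfies
$$\dot P=PC\big[(1+\varepsilon)^{-1}I+(P-I)^{-1}\big]C^\top P.$$
With $w=C^\top PY$, Itô's formula for $P[Y]$ gives
$$J^0(u)+\varepsilon\|u\|^2=P(0)[Y(0)]+\mathbb E\int_0^T\Big\{(1+\varepsilon)\Big|u+\frac w{1+\varepsilon}\Big|^2+(P-I)\big[Z+(P-I)^{-1}w\big]\Big\}dt\ge0.$$
Letting $\varepsilon\downarrow0$ gives $J^0\ge0$.

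Proposition 2.1 and uniqueness for (2.1) now give $V_\varepsilon=-|g|^2+\sum_ig_i^2y_i(0)$. This proves $V=-|g|^2$, (4.3) and (H3). The remaining assumptions hold because $B=C$ is invertible, $R_{22}=I$ and $S_1=0$. ∎

### 4.1. The case $n\le2$

For $n=1$ we have $x_1(t)=(t/T)^{1/2}$. For $n=2$ we have $T=1/(\gamma_1+\gamma_2)$ and $x_i(t)=(t/T)^{\gamma_iT}$. With $g=e_1$, formula (4.3) gives
$$V_\varepsilon-V\asymp\varepsilon^{1/2}\quad(n=1),\qquad V_\varepsilon-V\asymp\varepsilon^{\gamma_1/(\gamma_1+\gamma_2)}\quad(n=2).$$
So the exponent $1/2$ is optimal in dimension one, and no fixed exponent works in dimension two.

### 4.2. The case $n\ge3$

We impose the following condition on the weights:
$$\gamma_1,\gamma_2,\gamma_3\text{ are not all equal}\quad(n=3),\qquad\gamma_1\ge20(\gamma_2+\dots+\gamma_n)\quad(n\ge4).\tag{4.4}$$

**Theorem 4.2.** *Let $n\ge3$ and let (4.4) hold. Then Problem (4.1) has the following properties.*

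*(i) For every $g\ne0$, there are sequences $\varepsilon\to0$ and $\delta\to0$ along which*
$$V_\varepsilon-V=\big(\log_{n-1}(1/\varepsilon)\big)^{-1+o(1)},\qquad\mathcal E(\delta)=\exp_{n-1}\big(\delta^{-1+o(1)}\big).$$

*(ii) If no coordinate of $g$ vanishes, then, as $\varepsilon,\delta\to0$ without restriction,*
$$V_\varepsilon-V\ge\big(\log_{n-2}(1/\varepsilon)\big)^{-1+o(1)},\qquad\mathcal E(\delta)\ge\exp_{n-2}\big(\delta^{-1+o(1)}\big).$$

*(iii) If $g$ is a coordinate vector, there is also a sequence $\varepsilon\to0$ along which $V_\varepsilon-V=\varepsilon^{1+o(1)}$.*

For the proof we use the logarithmic time $L=\log(T/t)\ge0$, and a prime denotes $d/dL$. The local exponents
$$a_i=\frac{t\dot x_i}{x_i}=\frac{\gamma_it}{x_ix_{i-1}}$$
lie in $(0,1)$ by concavity. They satisfy
$$(\log x_i)'=-a_i,\qquad a_i'=a_i(a_i+a_{i-1}-1),\qquad a_i|_{L=0}=\gamma_iT.\tag{4.5}$$
Since $x_i$ vanishes at $t=0$,
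$$\int_0^\infty a_i\,dL=\infty\qquad\text{for every }i.\tag{4.6}$$

**Lemma 4.3.** *Under (4.4), $\max_ia_i>1/2$ at all times. Moreover, there is $\beta>0$ such that, whenever $a_j(L)\ge1/2$,*
$$a_{j-1}a_{j+1}\lesssim e^{-\beta L},\qquad a_{j-1}a_{j-2}\lesssim e^{-\beta L},\qquad a_k\lesssim e^{-\beta L}\quad(k\not\equiv j-1,j,j+1).\tag{4.7}$$

*Proof.* The functions $b_i=1/2-a_i$ solve $b_i'=a_i(b_i+b_{i-1})$. They never vanish simultaneously, because the $\gamma_i$ are not all equal. If all of them were nonnegative at some time, they would remain so. A positive one would then satisfy $b_i'\ge a_ib_i$ and be unbounded by (4.6). This proves the first claim.

Put $\tau=\sum_ia_i>1/2$.

*The case $n=3$.* By (4.5),
$$\Big(\log\frac{a_1a_2a_3}{\tau^3}\Big)'=-\frac1{2\tau}\sum_{i<k}(a_i-a_k)^2.$$
Initially $a_1a_2a_3/\tau^3<1/27$. This ratio is nonincreasing, so $a/\tau$ stays away from $(1/3,1/3,1/3)$. The right-hand side is therefore at most $-\beta$ for some $\beta>0$. Thus $a_1a_2a_3\lesssim e^{-\beta L}$, which gives (4.7) because $j-2\equiv j+1$.

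*The case $n\ge4$.* Convexity of $1/x_i$ and concavity of $x_i$ give
$$x_{i+1}(t)=\gamma_{i+1}\int_0^t\frac{ds}{x_i(s)}\ge\frac{\gamma_{i+1}t}{x_i(t/2)}\ge\frac{\gamma_{i+1}t}{x_i(t)(1-a_i/2)}.$$
Hence $a_{i+1}\le1-a_i/2$, and so $a_i+a_{i+1}\le3/2$.

Let $F$ be the sum of $a_ia_k$ over unordered pairs of distinct nonadjacent indices. For such a pair, the indices $i,i-1,k,k-1$ are distinct. So (4.5) gives $F'\le(\tau-2)F$.

Choose $j$ with $a_j>1/2$. The sum of $a_j$ and its larger neighbor is at most $3/2$. The smaller neighbor is at most $\sqrt F$, and the remaining terms sum to at most $2F$. Thus $\tau\le3/2+\sqrt F+2F$. As long as $F\le1/16$, it follows that $F'\le-F/8$.

At $L=0$, condition (4.4) and $T\le1/\gamma_1$ give $a_2+\dots+a_n\le1/20$. Hence $F(0)\le1/20+1/400<1/16$. Therefore $F\le e^{-L/8}/16$ for all $L$, which gives (4.7). ∎

*Proof of Theorem 4.2.*

*Step 1: the large exponent moves around the cycle.* Start at a large time, and choose $j$ with $a_j>1/2$ there. We claim that $a_j$ later equals $1/2$.

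Suppose not. By (4.5) and (4.7), the right-hand side of
$$a_{j-1}'+a_{j-1}(1-a_{j-1})=a_{j-1}a_{j-2}\tag{4.8}$$
is integrable. So $a_{j-1}(1-a_{j-1})$ is integrable. Since $a_{j-1}$ is Lipschitz, it tends to $0$ or to $1$. In the first case it is integrable, contrary to (4.6). In the second case $(\log a_j)'\ge1/4$ eventually, contrary to $a_j<1$. This proves the claim.

Let $L_j$ be the first later time at which $a_j=1/2$. There $a_j'\le0$, so $a_{j-1}\le1/2$. Lemma 4.3 then forces $a_{j+1}(L_j)>1/2$.

Repeating the argument gives times $L_j<L_{j+1}<\cdots$, whose subscripts are integers and are not reduced modulo $n$. For all large $j$,
$$a_j\ge\tfrac12\ \text{ on }[L_{j-1},L_j],\qquad a_j(L_j)=\tfrac12<a_{j+1}(L_j).$$
We call $[L_{j-1},L_j]$ *stage $j$*. Put $t_j=Te^{-L_j}$ and $c_j=x_j(t_j)$.

During stage $j$, the exponent $a_{j-1}$ falls from $1/2$ to $O(e^{-\beta L_j})$, by the first bound in (4.7). Since $(\log a_{j-1})'\ge-1$ and the starting time is large,
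$$L_j-L_{j-1}\ge\beta L_j/2.\tag{4.9}$$
In particular, $L_j\to\infty$.

*Step 2: a recursion for the levels $c_j$.* On stage $j$ the right-hand side of (4.8) is $O(e^{-\beta L})$, and hence less than $1/4$. So $a_{j-1}\le1/2$ throughout the stage, and
$$a_{j-1}'\le-a_{j-1}/2+O(e^{-\beta L}).$$
The integral of $a_{j-1}$ over the stage is therefore bounded independently of $j$. By (4.7), the same holds for $a_k$ with $k\not\equiv j-1,j,j+1$.

Thus only $x_j$ and $x_{j+1}$ can change by more than a bounded factor during stage $j$. In particular,
$$x_j\asymp c_j\qquad\text{for }L_j\le L\le L_{j+n-2}.\tag{4.10}$$

At $L_j$ both $a_j$ and $a_{j+1}$ lie in $[1/2,1)$. Their definitions and (4.10) give
$$c_jc_{j-1}\asymp t_j,\qquad x_{j+1}(t_j)\asymp c_{j-1}.\tag{4.11}$$
On stage $j$ we have $-x_{j+1}'=(\gamma_{j+1}/\gamma_j)a_jx_{j-1}\asymp c_{j-1}$. Hence
$$x_{j+1}\asymp c_{j-1}(1+L_j-L),\qquad L_{j-1}\le L\le L_j.\tag{4.12}$$
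Evaluate this at $L=L_{j-1}$, where $x_{j+1}=x_{j+1-n}\asymp c_{j+1-n}$ by (4.10). Using (4.9), we obtain
$$c_{j+1-n}\asymp c_{j-1}L_j.\tag{4.13}$$

*Step 3: solving the recursion.* Put $h_j=\log(1/c_j)\ge0$ and $p=n-2\ge1$. Then (4.11) and (4.13) say that
$$h_j+h_{j-1}=L_j+O(1),\qquad h_j-h_{j-p}=\log L_{j+1}+O(1).\tag{4.14}$$
The first identity gives $h_j-h_{j-2}=L_j-L_{j-1}+O(1)$. We estimate $h_j-h_{j-2p}$ from below by this relation and (4.9), and from above by the second identity:
$$\beta L_j/2-O(1)\le h_j-h_{j-2p}\le2\log L_{j+1}+O(1).$$
Thus $L_{j-1}=o(L_j)$. Both $h_{j-1}$ and $h_{j-p}$ are at most $L_{j-1}+O(1)$, so (4.14) gives $h_j\sim L_j$ and $\log L_{j+1}\sim L_j$. By induction on $k$,
$$\log(1/c_j)\sim L_j,\qquad\log_k(1/t_j)\sim L_{j+1-k}\quad\text{for each fixed }k\ge1.\tag{4.15}$$

*Step 4: the error.* Suppose that $L$ lies in the first half of stage $j$. Then (4.9), (4.12) and (4.13) give $x_{j+1}(t)\asymp c_{j+1-n}$. By (4.15),
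$$\log\frac1{x_{j+1}(t)}\sim L_{j+1-n}\sim\log_n(1/t_j)\sim\log_{n-1}(1/t_{j-1}).\tag{4.16}$$

At the midpoint of the stage, $\log(1/t)\sim L_j/2$, so $\log_n(1/t)\sim\log_n(1/t_j)$. There
$$x_{j+1}(t)=\big(\log_{n-1}(1/t)\big)^{-1+o(1)}.$$
Restrict to those $j$ with $g_{j+1}\ne0$. Then (4.3) gives the lower bound for the error in (i), and Theorem 3.3 gives the matching upper bound.

Throughout the first half of the stage we have $t\le t_{j-1}$, so (4.16) gives
$$x_{j+1}(t)\ge\big(\log_{n-2}(1/t)\big)^{-1+o(1)}.$$
In the second half, (4.10) gives $x_{j+2}(t)\asymp c_{j+2-n}$. Since $n-1\ge2$,
$$\log\frac1{x_{j+2}(t)}\sim L_{j+2-n}\sim\log_{n-1}(1/t_j)\sim\log_{n-1}(1/t).$$
So $\max_ix_i(t)\ge(\log_{n-2}(1/t))^{-1+o(1)}$ as $t\to0$. With (4.3), this proves the error bound in (ii).

Finally, $x_j(t_j)=c_j=t_j^{1+o(1)}$ by (4.15), which proves (iii).

*Step 5: the energy.* Along the sequence in (i), take $\delta=(V_\varepsilon-V)/2$. Lemma 2.3 gives
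$$\mathcal E(\delta)\ge\delta/\varepsilon=\exp_{n-1}\big(\delta^{-1+o(1)}\big).$$
Theorem 3.3 supplies the matching upper bound.

For (ii), fix $b\in(0,1)$ and take $\varepsilon=1/\exp_{n-2}(\delta^{-b})$. Then $V_\varepsilon-V\ge\delta^{b+o(1)}\ge2\delta$ for small $\delta$. Hence $\mathcal E(\delta)\ge\delta\exp_{n-2}(\delta^{-b})$. Since $b<1$ is arbitrary, the proof is complete. ∎

**Remark 4.4.** In these examples no optimal control exists for $g\ne0$, since an optimal $u^*$ would give $V_\varepsilon-V\le\varepsilon\|u^*\|^2$. Also, $\mathcal R(\Sigma)^{-1}$ is integrable by (4.2), but it belongs to no $L^p$ with $p>1$, since otherwise $x$ would be Hölder continuous. So when uniform convexity is weakened to (H3), the boundedness of $\mathcal R(\Sigma)^{-1}$ in [8, Proposition 4.1] cannot be replaced by any such $L^p$ bound.

**Remark 4.5.** With one continuous time-dependent weight, no rate holds even for $n=1$. Take $T=B=C=R_{22}=g=1$ and $A=S_1=S_2=0$ in the basic case. Let $k>0$ be continuous on $(0,1)$, with $\int_0^1k\,dt\le1$, $k(0+)=\infty$, and $k(t)=e^{1-t}-1$ near $1$. Put
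$$\Sigma(t)=\int_t^1(1+k)\,ds,\qquad R_{11}=1/k-1/\Sigma.$$
Then $R_{11}$ extends continuously to $[0,1]$, and $\Sigma$ solves (2.1) with $\varepsilon=0$.

Scalar comparison gives $0\le\Sigma_\varepsilon\le\Sigma-\theta(1-t)$, where $\theta=\varepsilon/(1+\varepsilon)$. Hence $\kappa_\varepsilon\le k$ everywhere, and $\kappa_\varepsilon\le\Sigma^2/(\Sigma-\Sigma_\varepsilon)\le8/\theta$ on $(0,1/2]$. The completion of squares in Proposition 4.1, with $P+R_{11}$ in place of $P-I$, shows that $J^0\ge0$. Dominated convergence gives $V=-\Sigma(0)$. Therefore
$$V_\varepsilon-V\ge\int_0^{1/2}(k-8/\theta)^+\,dt.$$
By the choice of $k$, the right-hand side can be made to tend to zero arbitrarily slowly.

## 5. Conclusion

In the basic case and under (H1)–(H4), regularization carries the construction of [8] beyond uniform convexity with a rate determined by the dimension. The rate is a power for $n\le2$. For $n\ge3$, the worst-case energy of a $\delta$-optimal control is a tower of exactly $n-1$ exponentials, whichever method produces the control.

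Several questions are not settled here. The upper and lower bounds differ by the $o(1)$ in the innermost exponent. We do not know whether (H2) or (H4) can be dropped. Finally, Lemma 3.2 uses a single square matrix $\Theta$, so the upper bound does not cover several Brownian motions.
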